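\documentclass{article}
\usepackage{mathtools, amssymb, amsthm, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\newcommand{\dif}{\mathop{}\mathrm{d}}
\begin{document}
\title{Conditioning of Approximately Equivalent Solutions in Linear-Quadratic Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observer-based inverse reinforcement learning (IRL) is known to reproduce the feedback matrix of an expert to any accuracy $\varpi$ if the data are informative and the estimated control penalty $\hat R$ stays away from singularity. In this paper, it is determined how close to singular $\hat R$ may have to be, whatever estimator is used. The worst case is taken over systems with $n$ states and $m$ inputs, under uniform bounds on the system matrices, the left inverse of the input matrix, the feedback matrix, and the closed-loop decay. If the estimated state penalty may be indefinite, the best achievable condition number of $\hat R$ is of order $\varpi^{-(m-1)}$. If it must be positive semi-definite and $n=m$, the order is $\varpi^{-(2m-2)}$. If it must be positive semi-definite, the control penalties of the expert and the learner are diagonal, and $n\geq 3m/2$, the order is $\varpi^{-\beta_m}$, where $\beta_m=3\cdot2^{m/2}-4$ for even $m$ and $\beta_m=2^{(m+3)/2}-4$ for odd $m$. Matching upper and lower bounds are proved in all three cases.
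\end{abstract}

\section{Introduction}
The subject of this paper is the conditioning of the cost functionals that explain the behavior of an \emph{expert}. The expert controls a linear system optimally with respect to an unknown quadratic cost. Since different costs can produce the same behavior \cite{Kalman,JK,JM}, the learner seeks an \emph{equivalent} cost, whose optimal feedback matrix is that of the expert, or a \emph{$\varpi$-equivalent} cost, whose optimal feedback matrix is within $\varpi$ of it.

Town, Morrison, and Kamalapurkar \cite{Town} regularize the history stack observer of \cite{Self} and prove convergence to a $\varpi$-equivalent solution. Besides informative data, their theorem assumes a bound $\|\hat R^{-1}\|\leq\underline R$ on the estimated control penalty. They note that invertibility is hard to secure in advance. For diagonal penalties, they propose a projection that keeps the entries of $\hat R$ above a known lower bound $\kappa$ for the entries of the true penalty. Because only approximate equivalence is sought, one might hope to choose $\underline R$ and $\kappa$ without any knowledge of the true cost. This paper determines how far such an improvement can go.

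Exactly equivalent costs are described by linear matrix inequalities \cite{Boyd}, and semidefinite programs that select one with the least condition number are used in \cite{Priess,Zanon}. These programs compute the optimum for a given instance, but do not say how large it can be once an error is tolerated. Recent results such as \cite{YuNi,Jin} address identifiability and the sensitivity of cost recovery over finite horizons, which are different questions. The closest quantitative results concern a single matrix. The conjecture of Davies \cite{Davies}, proved in \cite{Banks}, states that a complex perturbation of size $\varpi$ can bring the eigenvector condition number of a bounded matrix down to $O(1/\varpi)$ in every fixed dimension. In IRL, the relevant matrix must keep a real spectrum \cite{JK}, which changes the exponent. Graded scalings with condition number of order $\varpi^{-(2m-2)}$ are familiar from the quasi-symmetrizers of hyperbolic equations \cite{DS}, and Theorems \ref{thm:free} and \ref{thm:square} below use scalings of the same kind.

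The main result concerns diagonal control penalties, the case in which the projection of \cite{Town} applies, together with positive semi-definite state penalties. Under the uniform bounds in Assumption \ref{ass:class}, a $\varpi$-equivalent cost with condition number $O(\varpi^{-\beta_m})$ always exists (Theorem \ref{thm:upper}), where
\begin{equation}\label{eq:beta}
\beta_1=0,\qquad \beta_2=2,\qquad \beta_{m+2}=2\beta_m+4.
\end{equation}
The exponent does not depend on the number of states, but it is exponential in the number of inputs. For $n\geq3m/2$ it cannot be lowered (Theorem \ref{thm:lower}). The lower bound uses repeated squaring, the mechanism behind Khachiyan's semidefinite program with doubly exponential solutions (see \cite{Pataki}). What is shown here is that a Riccati equation can force such squaring, that a perturbation of the feedback matrix does not remove it, and that each squaring takes two inputs. For square systems, a learner that discards the correct information that the control penalty is diagonal reduces the exponent to $2m-2$.

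\section{Problem Formulation}
Consider the system $\dot x=Ax+Bu$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $n\geq m\geq2$, and the cost functional
\begin{equation}\label{eq:cost}
\int_0^\infty\left(x^\top Qx+u^\top Ru\right)\dif t.
\end{equation}
A pair of symmetric matrices $(Q,R)$ is called a \emph{cost} if $R\succ0$ and the algebraic Riccati equation (ARE)
\begin{equation}\label{eq:are}
A^\top S+SA-SBR^{-1}B^\top S+Q=0
\end{equation}
has a symmetric solution for which $A-BR^{-1}B^\top S$ is Hurwitz. That solution is unique, and $R^{-1}B^\top S$ is called the \emph{gain} of the cost. By completion of squares, $u=-R^{-1}B^\top Sx$ minimizes \eqref{eq:cost} among the controls that drive the state to zero. If $Q\succeq0$, then $S\succeq0$.

The expert uses a cost $(Q,R)$ with $Q\succeq0$. Its gain is denoted by $K$, and $F\coloneqq A-BK$. The following assumption restricts the behavior of the expert, but places no bound on the conditioning of $R$.

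\begin{assumption}\label{ass:class}
For a given $M\geq1$, the matrix $B$ has full column rank, the norms of $A$, $B$, $B^\dagger\coloneqq(B^\top B)^{-1}B^\top$, and $K$ are at most $M$, and $\|e^{Ft}\|\leq Me^{-t/M}$ for all $t\geq0$.
\end{assumption}

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $\cond(R)\coloneqq\|R\|\|R^{-1}\|$. The notations $a\lesssim b$ and $O(b)$ hide constants that depend only on $n$, $m$, and $M$, and $\varpi>0$ is taken to be smaller than such a constant. In the lower bounds, $M$ is taken to exceed a constant that depends only on $n$ and $m$.

\section{Conditioning and the History Stack Observer}
This section relates the hypotheses of \cite{Town} to the quantity studied below.

\subsection{Approximately Equivalent Solutions}
\begin{definition}\label{def:equiv}
A cost $(\hat Q,\hat R)$ is \emph{$\varpi$-equivalent} if its gain $\hat K$ satisfies $\|\hat K-K\|\leq\varpi$.
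\end{definition}

This is the requirement that \cite[Definition 9]{Town} places on the feedback matrix obtained by optimizing the learned cost. The additional requirement there, a small ARE residual, is met by the exact solution $\hat S$. In the upper bounds it suffices to achieve $\|\hat K-K\|\lesssim\varpi$, since $\varpi$ can then be rescaled.

Two standard facts are used. First, if $Q$, $R$, and $S$ are positive definite and satisfy \eqref{eq:are}, then $S$ is stabilizing, by Lyapunov's theorem. Second, the stabilizing solution depends continuously on $Q$, by the implicit function theorem. Hence, a cost with $Q\succeq0$ can be replaced by one with $Q\succ0$, $S\succ0$, and the same $R$, with an arbitrarily small change in the gain.

\begin{lemma}\label{lem:norm}
Let $(Q,R)$ be any cost with $Q\succeq0$, $S\succ0$, and gain $K$. Set $\tilde A\coloneqq S^{1/2}AS^{-1/2}$, $G\coloneqq S^{1/2}BKS^{-1/2}$, and $H\coloneqq G-\tilde A-\tilde A^\top$. Then $G\succeq0$ and $H\succeq0$, and $\|G\|$ and $\|\tilde A\|$ are bounded in terms of $n$, $\|A\|$, and $\|BK\|$ alone.
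\end{lemma}
\begin{proof}
By \eqref{eq:are}, $G=S^{1/2}BR^{-1}B^\top S^{1/2}$ and $H=S^{-1/2}QS^{-1/2}$. Their traces are $\tr BK$ and $\tr BK-2\tr A$, so $G$, $H$, and $\tilde A+\tilde A^\top$ are bounded. Finally, $\tr\tilde A^\top\tilde A=\frac12\tr(\tilde A+\tilde A^\top)^2-\tr A^2$.
\end{proof}

\subsection{The Invertibility Hypothesis}
The regularized history stack observer (RHSO) of \cite{Town} removes the scaling ambiguity by fixing $\hat R_{11}$. Its convergence theorem \cite[Theorem 10]{Town} assumes $\|\hat R^{-1}\|\leq\underline R$, and its projected form \cite[Remark 8]{Town} enforces $\hat R_{ii}\geq\kappa$ on the other entries of a diagonal $\hat R$. Both conditions limit $\hat R_{11}\|\hat R^{-1}\|$, which is at most $\cond(\hat R)$. The upper bounds below are proved for $\cond(\hat R)$ and the lower bounds for $\hat R_{11}\|\hat R^{-1}\|$, so every bound applies to both quantities. The lower bounds hold for all $\varpi$-equivalent costs of the stated form. They are therefore independent of the update law and of the quality of the data.

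\section{Sharp Bounds on the Conditioning of the Control Penalty}
The RHSO does not constrain the sign of $\hat Q$. That case is the simplest and is treated first.

\begin{theorem}\label{thm:free}
Under Assumption \ref{ass:class}, there is a $\varpi$-equivalent cost with $\cond(\hat R)\lesssim\varpi^{-(m-1)}$, where $\hat Q$ may be indefinite and $\hat R$ is diagonal if $R$ is. Conversely, there is an expert that satisfies Assumption \ref{ass:class}, with $R$ diagonal, for which every $\varpi$-equivalent cost satisfies $\hat R_{11}\|\hat R^{-1}\|\gtrsim\varpi^{-(m-1)}$, and every such cost with $\hat Q\succeq0$ satisfies $\hat R_{11}\|\hat R^{-1}\|\gtrsim\varpi^{-(2m-2)}$.
\end{theorem}
\begin{proof}
After an orthogonal change of inputs (a permutation if $R$ is diagonal), $R=\diag(r_1,\ldots,r_m)$ with $r_1\geq\cdots\geq r_m$. Let $N\coloneqq KB$. Since $RN=B^\top SB$ is symmetric, $N_{ij}=(r_j/r_i)N_{ji}$. Define a diagonal $\hat R$ by $\hat r_1=1$ and $\hat r_{i+1}/\hat r_i=\max\{r_{i+1}/r_i,\varpi\}$. Let $\hat N$ agree with $N$ on and below the diagonal, and set $\hat N_{ij}\coloneqq(\hat r_j/\hat r_i)N_{ji}$ for $i<j$. The ratios $r_j/r_i$ and $\hat r_j/\hat r_i$ are either equal or both at most $\varpi$. Thus $\hat K\coloneqq K+(\hat N-N)B^\dagger$ is within $O(\varpi)$ of $K$, and it is stabilizing by Assumption \ref{ass:class}. With $U\coloneqq\hat R\hat K$, the matrix $UB=\hat R\hat N$ is symmetric, so
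\[
\hat S\coloneqq U^\top B^\dagger+(B^\dagger)^\top U-(B^\dagger)^\top UBB^\dagger
\]
is symmetric and $B^\top\hat S=\hat R\hat K$. Defining $\hat Q$ through the ARE proves the upper bound.

For the converse, let $A=-I$ and $B=I$ on $\mathbb R^m$. If $n>m$, append unpenalized states with $\dot x_i=-x_i$. Let $J$ be the shift with $Je_i=e_{i+1}$ and $Je_m=0$, and let $T\coloneqq\diag(\epsilon,\ldots,\epsilon^m)$. The matrices $R=T^2$, $S=\epsilon T(J+J^\top+2I)T$, and $Q=SR^{-1}S+2S$ are positive definite and satisfy \eqref{eq:are}. The gain is $J+2\epsilon I+\epsilon^2J^\top$. For $\epsilon=\varpi/3$, it is within $\varpi$ of $J$, and Assumption \ref{ass:class} holds.

For a $\varpi$-equivalent cost, $\hat N\coloneqq\hat KB$ is within $2\varpi$ of $J$. The similar matrix $\tilde N\coloneqq\hat R^{1/2}\hat N\hat R^{-1/2}=\hat R^{-1/2}B^\top\hat SB\hat R^{-1/2}$ is symmetric, so $\|\tilde N\|^2\leq\tr\hat N^2\lesssim\varpi$. If $\hat Q\succeq0$, then $\tilde N\succeq0$ and $\|\tilde N\|\leq\tr\hat N\lesssim\varpi$. Since $\hat N^{m-1}e_1=e_m+O(\varpi)$,
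\[
\frac{1}{4\|\hat R^{-1}\|}\leq\|\hat R^{1/2}\hat N^{m-1}e_1\|^2\leq\|\tilde N\|^{2m-2}\hat R_{11},
\]
which gives both lower bounds.
\end{proof}

\begin{remark}
The lower bound $\varpi^{-(m-1)}$ uses only that $\hat R\succ0$, that $\hat S$ is symmetric, and that $\|\hat R^{-1}B^\top\hat S-K\|\leq\varpi$. It therefore applies to any such estimates produced by the RHSO, whatever their ARE residual.
\end{remark}

The next theorem shows that the exponent $2m-2$ is exact for square systems, which include the system simulated in \cite{Town}.

\begin{theorem}\label{thm:square}
If $n=m$ and Assumption \ref{ass:class} holds, then there is a $\varpi$-equivalent cost with $\hat Q\succ0$ and $\cond(\hat R)\lesssim\varpi^{-(2m-2)}$. The matrix $\hat R$ need not be diagonal, even if $R$ is.
\end{theorem}
\begin{proof}
Taking $Bu$ as the input affects only the constants, so let $B=I$. It can also be assumed that $Q\succ0$ and, after an orthogonal change of coordinates, that $S=T^2$ with $T=\diag(t_1,\ldots,t_m)$ and $t_1\geq\cdots\geq t_m>0$. Let $G$ and $H$ be as in Lemma \ref{lem:norm}, let $g\coloneqq\max_iG_{ii}\lesssim1$, and let $\gamma_l\coloneqq t_{l+1}/t_l$.

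Given increments $\eta_l\in[\varpi,1]$, let $\hat T$ be the diagonal matrix with $\hat t_1=1$ and $\hat t_{l+1}/\hat t_l=\gamma_l+\eta_l$. For $1\leq l<m$ and $i\leq j$, write
\[
\lambda_l\coloneqq\frac{\gamma_l+\eta_l}{\varpi},\quad
\theta_l\coloneqq\frac{\gamma_l}{\gamma_l+\eta_l},\quad
\pi_{ij}\coloneqq\frac{t_j}{t_i},\quad
\hat\pi_{ij}\coloneqq\frac{\hat t_j}{\hat t_i},\quad
\Theta_{ij}=\Theta_{ji}\coloneqq\frac{\pi_{ij}}{\hat\pi_{ij}},
\]
and set $\lambda_0=\lambda_m=1$ and $\theta_0=\theta_m=0$. Cut $\{1,\ldots,m\}$ between $l$ and $l+1$ with probability $1-\theta_l$, independently for each $l$. The entrywise product $\Theta\circ P$ is the expectation of the resulting block-diagonal part of $P$. Keeping only the blocks of size one gives
\begin{equation}\label{eq:cuts}
\Theta\circ P\succeq\diag\big((1-\theta_{i-1})(1-\theta_i)P_{ii}\big)_{i=1}^m\qquad\text{for all }P\succeq0.
\end{equation}

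Let $G^0$ be the symmetric matrix with $G^0_{ji}=\hat\pi_{ij}K_{ji}$ for $i\leq j$, and let $H^0\coloneqq G^0-\hat TA\hat T^{-1}-\hat T^{-1}A^\top\hat T$. For $i<j$,
\[
G_{ji}=\pi_{ij}K_{ji},\qquad H_{ji}=\pi_{ij}(K_{ji}-A_{ji})-A_{ij}/\pi_{ij},
\]
and the same formulas with $\hat\pi_{ij}$ give $G^0$ and $H^0$. The diagonals are unchanged. Hence,
\begin{equation}\label{eq:entry}
|(G^0-\Theta\circ G)_{ji}|+|(H^0-\Theta\circ H)_{ji}|\lesssim\hat\pi_{ij}-\pi_{ij}^2/\hat\pi_{ij}\leq2(\hat\pi_{ij}-\pi_{ij}).
\end{equation}
Set $\hat G\coloneqq G^0+C\varpi I$ and $\hat H\coloneqq H^0+C\varpi I$, with $C$ a large constant. Suppose that $\hat G,\hat H\succeq\varpi I$. Then $\hat R\coloneqq\hat T\hat G^{-1}\hat T$, $\hat Q\coloneqq\hat T\hat H\hat T$, and $\hat S\coloneqq\hat T^2$ satisfy the ARE, and since $\|\hat G\|\leq\tr\hat G\lesssim g+\varpi$,
\begin{equation}\label{eq:condsq}
\cond(\hat R)\lesssim\frac{1+g/\varpi}{(\lambda_1\cdots\lambda_{m-1})^2}\,\varpi^{-(2m-2)}.
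\end{equation}
The gain $\hat T^{-1}\hat G\hat T$ agrees with $K$ below the diagonal. It differs from $K$ by $C\varpi$ on the diagonal and by $(\hat\pi_{ij}^2-\pi_{ij}^2)K_{ji}$ above it.

First take $\eta_l=\varpi$ for all $l$, so that $1-\theta_l=1/\lambda_l$ and $\hat\pi_{ij}-\pi_{ij}\lesssim\varpi$. The gain error is $O(\varpi)$, and \eqref{eq:entry} gives $\hat G\succeq\Theta\circ G+\varpi I$ and $\hat H\succeq\varpi I$. If $g\leq\varpi$ or some $\gamma_l\geq\sqrt\varpi$, then \eqref{eq:condsq} proves the theorem.

Assume, therefore, that $g>\varpi$ and that all $\gamma_l<\sqrt\varpi$. By Lemma \ref{lem:norm}, $TFT^{-1}$ is bounded, so $F$ is within $O(\sqrt\varpi)$ of its lower triangular part. Assumption \ref{ass:class} then gives $G_{ii}+H_{ii}=-2F_{ii}\geq1/M$. Fix a constant $c_0\in(0,1]$ with $c_0g\leq1/(2M)$, and let $k+1$ be the first index with $G_{k+1,k+1}\geq c_0g$.

If $k=0$, then \eqref{eq:cuts} gives $\hat G\succeq\diag(c_0g/\lambda_1,\varpi,\ldots,\varpi)$. Hence $\|\hat R\|\lesssim\lambda_1/g+\lambda_1^2\varpi\lesssim\lambda_1^2/g$, while $\|\hat R^{-1}\|\lesssim g\lambda_1^{-2}\varpi^{-(2m-2)}$, as required.

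If $k\geq1$, then $H_{kk}\geq1/(2M)$. Let $\mu\coloneqq\lambda_{k-1}\lambda_{k+1}$ and $\eta\coloneqq c_1\sqrt{\varpi g}/\mu$, with $c_1$ a small constant. By \eqref{eq:condsq}, it suffices to arrange that $\lambda_k\geq\eta/\varpi$. If this does not already hold, then $\eta>\gamma_k+\varpi$. In that case reset $\eta_k\coloneqq\eta$, so that $\theta_k\leq1/2$. All ratios $\hat t_{l+1}/\hat t_l$ are still $O(\sqrt\varpi)$. The gain error thus remains $O(\varpi)$, and so do the errors in \eqref{eq:entry}, except for the $(k+1,k)$ entry, which is $O(\eta)$. By \eqref{eq:cuts}, $\Theta\circ G\succeq(cg/\mu)e_{k+1}e_{k+1}^\top$ and $\Theta\circ H\succeq(cg/\mu)e_ke_k^\top$ for a constant $c>0$. Since $\eta^2\leq c_1^2\varpi g/\mu$, these terms together with $\varpi I$ absorb the exceptional entry when $c_1$ is small. Hence $\hat G,\hat H\succeq\varpi I$, and \eqref{eq:condsq} completes the proof.
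\end{proof}

Diagonal penalties require a different argument, based on duality. Until the end of the proof of Theorem \ref{thm:upper}, Assumption \ref{ass:class} holds and $R=\diag(r_1,\ldots,r_m)$. A single subscript on a matrix denotes a row. For $Y\in\mathbb R^{m\times n}$, let $X(Y)$ be the solution of $FX+XF^\top+BY+Y^\top B^\top=0$, and define
\[
y_i\coloneqq\|Y_i\|,\qquad g_i\coloneqq2K_iY_i^\top-K_iX(Y)K_i^\top.
\]
For symmetric $P$, let $\mathcal L(P)\coloneqq\int_0^\infty e^{F^\top t}Pe^{Ft}\dif t$. Then
\begin{equation}\label{eq:adjoint}
2\tr\left(Y^\top B^\top\mathcal L(P)\right)=\tr\left(PX(Y)\right).
\end{equation}
The ARE of the expert reads $S=\mathcal L(Q+K^\top RK)$, and $B^\top S=RK$. Therefore,
\begin{equation}\label{eq:expert}
\sum_{i=1}^mr_ig_i=\tr(QX(Y))\geq0\qquad\text{whenever }X(Y)\succeq0.
\end{equation}
Only the signs of the $r_i$ are used below, which is why the bounds do not depend on the conditioning of $R$.

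The next lemma is a robust form of \eqref{eq:expert}. It represents $X(Y)$ through a skew-symmetric matrix that plays the role of differentiation, a device known from proofs of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}. For $Z\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{m\times n}$, let
\[
g_i(Z,V)\coloneqq2K_iZV_i^\top-\|K_iZ\|^2.
\]

\begin{lemma}\label{lem:repair}
Suppose that $ZD=FZ+BV+W$, where $D^\top=-D$ and $\|Z\|,\|W\|\lesssim1$. Let $\Lambda\coloneqq(I-D^2)^{1/2}$. Then $\|V\Lambda^{-1}\|\lesssim1$, and there is a matrix $E$ such that
\[
\|E\Lambda\|\lesssim\|W\|,\qquad |g_i(Z-E,V)-g_i(Z,V)|\lesssim\|W\|,\qquad\sum_ir_ig_i(Z-E,V)\geq0.
\]
In particular, if $j\geq1$, $V_i=0$ for $i>j$, and $g_i(Z,V)\leq-b<0$ for $i\leq j$, then $\|W\|\gtrsim b$.
\end{lemma}
\begin{proof}
Both $\Lambda^{-1}$ and $D\Lambda^{-1}$ have norm at most one, and $V=B^\dagger(ZD-FZ-W)$. This gives the first bound. Since $e^{-Dt}$ is orthogonal, $E\coloneqq\int_0^\infty e^{Ft}We^{-Dt}\dif t$ satisfies $\|E\|\lesssim\|W\|$ and $ED=FE+W$. Hence $\|E\Lambda\|\lesssim\|W\|$. The estimate $\|EV_i^\top\|\leq\|E\Lambda\|\|V_i\Lambda^{-1}\|$ bounds the change in $g_i$.

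The matrix $Z^\circ\coloneqq Z-E$ satisfies $Z^\circ D=FZ^\circ+BV$. Multiplying by $Z^{\circ\top}$ on the right and adding the transpose shows that $X(VZ^{\circ\top})=Z^\circ Z^{\circ\top}$, so \eqref{eq:expert} applies. For the last claim, $g_i(Z^\circ,V)\leq0$ for $i>j$, so $g_i(Z^\circ,V)\geq0$ for some $i\leq j$.
\end{proof}

Part (a) of the following lemma would allow the exponent to double with every input. Part (b) shows that a doubling takes two inputs.

\begin{lemma}\label{lem:recursion}
Suppose that $X(Y)\succeq0$ and $\max_iy_i\leq1$. Let $1\leq j\leq m$, $b>0$, and $0<\zeta\leq1$, and suppose that $y_i\leq\zeta^2$ for all $i>j$.
\begin{enumerate}
\item[(a)] If $g_i\leq-b$ for all $i\leq j$, then $\zeta\gtrsim b$.
\item[(b)] If $j\geq2$, $g_i\leq-b$ for all $i<j$, and $g_j\leq-\varpi y_j$, then $\zeta\gtrsim\varpi b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y'$ be $Y$ with the rows $i>j$ set to zero, so that $\|X(Y')-X(Y)\|\lesssim\zeta^2$. The solution of $FP+PF^\top=-I$ satisfies $\|P\|,\|P^{-1}\|\lesssim1$. For a large constant $C_1$, therefore, $X'\coloneqq X(Y')+2C_1\zeta^2P\succeq\zeta^2I$. Set
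\[
Z\coloneqq(X')^{1/2},\quad V\coloneqq Y'Z^{-1},\quad W\coloneqq C_1\zeta^2Z^{-1},\quad D\coloneqq Z^{-1}(FZ+BV+W).
\]
The Lyapunov equation for $X'$ shows that $ZDZ$, and hence $D$, is skew-symmetric. Moreover, $\|W\|\lesssim\zeta$, $V_i=0$ for $i>j$, and
\begin{equation}\label{eq:trunc}
ZV_i^\top=Y_i^\top,\qquad g_i(Z,V)=g_i+O(\zeta^2)\qquad(i\leq j).
\end{equation}
Part (a) now follows from Lemma \ref{lem:repair}.

For (b), let $\tau\coloneqq C_2\zeta/\varpi\geq\zeta$, where the constant $C_2$ is fixed in Case 3. It suffices to show that $\tau\gtrsim b$. Since $b\lesssim1$, assume that $\tau\leq1$. Let $\nu\coloneqq\|V_j\Lambda^{-1}\|$.

\emph{Case 1: $y_j\leq\tau^2$.} Apply (a) with $j-1$ and $\tau$ in place of $j$ and $\zeta$.

\emph{Case 2: $0<y_j\leq\tau\nu$.} In this case input $j$ is nearly orthogonal to the state and can be projected out. Let $\Phi\coloneqq\nu^{-2}Y_j^\top V_j\Lambda^{-2}$ and $Z'\coloneqq Z-\Phi$. Then $\|\Phi\Lambda\|=y_j/\nu\leq\tau$ and $Z'V_j^\top=0$. With $\Pi\coloneqq I-V_j^\top V_j/\|V_j\|^2$, it follows that $Z'\Pi=Z'$ and
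\[
Z'(\Pi D\Pi)=FZ'+B(V\Pi)+(W+F\Phi-\Phi D)\Pi.
\]
The matrix $\Pi D\Pi$ is skew-symmetric, the last term is $O(\tau)$, and the rows $i\geq j$ of $V\Pi$ vanish. For $i<j$,
\[
Z'(V_i\Pi)^\top=Y_i^\top-(\Phi\Lambda)(V_i\Lambda^{-1})^\top=Y_i^\top+O(\tau),
\]
so $g_i(Z',V\Pi)\leq-b+O(\tau)$. Lemma \ref{lem:repair} gives $\tau\gtrsim b$.

\emph{Case 3: $y_j>\max\{\tau^2,\tau\nu\}$.} Let $E$ be the matrix that Lemma \ref{lem:repair} provides for $(Z,V)$, and let $s\coloneqq\varpi/(8M)$. Using \eqref{eq:trunc}, $\|EV_j^\top\|\lesssim\zeta\nu$, and
\[
\|K_j(Z-E)\|^2\geq(1-s)\|K_jZ\|^2-\|K_jE\|^2/s,
\]
it follows that
\[
g_j(Z-E,V)\leq(1-s)g_j+2sK_jY_j^\top+O\left(\zeta\nu+\frac{\zeta^2}{\varpi}\right)\leq-\frac{\varpi y_j}{4}+O\left(\frac{\varpi y_j}{C_2}\right).
\]
The implied constants do not depend on $C_2$, so $C_2$ can be fixed to make the right side negative. Then $g_i(Z-E,V)\geq0$ for some $i<j$. Since $g_i(Z-E,V)\leq-b+O(\zeta)$, it follows that $\tau\geq\zeta\gtrsim b$.
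\end{proof}

Lemma \ref{lem:recursion} yields the upper bound in the main result.

\begin{theorem}\label{thm:upper}
If Assumption \ref{ass:class} holds and $R$ is diagonal, then there is a $\varpi$-equivalent cost with $\hat Q\succ0$, $\hat R$ diagonal, and $\cond(\hat R)\lesssim\varpi^{-\beta_m}$, with $\beta_m$ as in \eqref{eq:beta}.
\end{theorem}
\begin{proof}
Let $\chi\coloneqq C\varpi^{-\beta_m}$, with $C$ a large constant. The first step is to show that for every $Y$ with $X(Y)\succeq0$,
\begin{equation}\label{eq:response}
\max_{\hat r\in[1,\chi]^m}\sum_{i=1}^m\hat r_i(g_i+2\varpi y_i)\geq0.
\end{equation}
By homogeneity, assume that $\max_iy_i=1$, and let $a\coloneqq\max_i(-g_i)$. Every term $g_i+2\varpi y_i$ is at least $-a$. If $a\leq\varpi$, then a term with $y_i=1$ is at least $\varpi$, and \eqref{eq:response} follows from $\chi\geq m$.

If $a>\varpi$, order the inputs so that $g_1=-a$ and $y_2\geq\cdots\geq y_m$, and put $y_{m+1}\coloneqq0$. Let $\ell\in\{1,\ldots,m\}$ be the largest index such that $g_i\leq-\varpi y_i$ for all $i\leq\ell$. It is claimed that
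\begin{equation}\label{eq:chain}
\varpi y_j\gtrsim a\varpi^{\beta_j}\qquad(2\leq j\leq\ell+1).
\end{equation}
Lemma \ref{lem:recursion}(a) gives $y_2\gtrsim a^2\geq a\varpi$, which is the case $j=2$. Suppose that \eqref{eq:chain} holds up to some $j$ with $2\leq j\leq\ell$. The sequence $\beta_i$ is increasing, so $-g_i\gtrsim a\varpi^{\beta_{j-1}}$ for all $i<j$. Lemma \ref{lem:recursion}(b) then gives
\[
\varpi y_{j+1}\gtrsim a^2\varpi^{2\beta_{j-1}+3}\geq a\varpi^{\beta_{j+1}},
\]
which proves \eqref{eq:chain}. In particular $y_{\ell+1}>0$, so $\ell<m$ and $g_{\ell+1}+2\varpi y_{\ell+1}>\varpi y_{\ell+1}\gtrsim a\varpi^{\beta_m}$. Giving weight $\chi$ to this term and weight $1$ to the others proves \eqref{eq:response}.

Now consider the convex cone $\mathcal K\coloneqq\{B^\top\mathcal L(P)\mid P\succ0\}$ and the compact convex set
\[
\mathcal D\coloneqq\left\{\hat RK+\Delta-B^\top\mathcal L(K^\top\hat RK)\;\middle|\;\hat R=\diag(\hat r),\ \hat r\in[1,\chi]^m,\ \|\Delta_i\|\leq\varpi\hat r_i\right\}.
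\]
If $\mathcal D$ did not meet the closure of $\mathcal K$, there would be a $Y$ such that $\tr(Y^\top\,\cdot\,)$ is nonnegative on $\mathcal K$ and negative on $\mathcal D$. By \eqref{eq:adjoint}, the first property gives $X(Y)\succeq0$, and the second contradicts \eqref{eq:response}. Hence the two sets meet. Approximating a common point by a point of $\mathcal K$ gives $\hat r\in[1,\chi]^m$ and $P\succ0$ such that
\begin{equation}\label{eq:program}
\hat S\coloneqq\mathcal L(P+K^\top\hat RK)\quad\text{satisfies}\quad\|(B^\top\hat S-\hat RK)_i\|\leq2\varpi\hat r_i\ \text{ for all }i.
\end{equation}
Thus $\hat S\succ0$, and $\hat K\coloneqq\hat R^{-1}B^\top\hat S$ is within $O(\varpi)$ of $K$. Substituting $A=F+BK$ shows that the ARE holds with
\[
\hat Q\coloneqq\hat K^\top\hat R\hat K-A^\top\hat S-\hat SA=P+(\hat K-K)^\top\hat R(\hat K-K)\succ0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:general}
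An orthogonal change of inputs diagonalizes any $R$. Hence, under Assumption \ref{ass:class}, every expert admits a $\varpi$-equivalent cost with $\hat Q\succ0$ and $\cond(\hat R)\lesssim\varpi^{-\beta_m}$. In the diagonal case, \eqref{eq:program} is a convex feasibility problem in $(P,\hat r)$ that involves the expert only through $K$.
\end{remark}

The following construction shows that the exponent $\beta_m$ is exact.

\begin{theorem}\label{thm:lower}
Let $n\geq3m/2$. For every sufficiently small $\varpi$, there are a system and an expert that satisfy Assumption \ref{ass:class}, with $Q\succ0$ and $R$ diagonal, such that every $\varpi$-equivalent cost with $\hat Q\succeq0$ and $\hat R$ diagonal satisfies $\hat R_{11}\|\hat R^{-1}\|\gtrsim\varpi^{-\beta_m}$.
\end{theorem}
\begin{proof}
\emph{The system.} Write $m=2L+1$ or $m=2L+2$. Let $w_0,\ldots,w_L$, $z_0,\ldots,z_L$, and $q_0,\ldots,q_{L-1}$ be standard basis vectors of $\mathbb R^n$. They are distinct, except that $z_0=w_0$ when $m$ is odd. Let
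\begin{equation}\label{eq:A}
A\coloneqq-I+\frac12\sum_{j=0}^{L-1}w_{j+1}w_j^\top.
\end{equation}
The columns of $B$ and the corresponding rows of a nominal gain $K^0$ are
\begin{equation}\label{eq:gadget}
\begin{array}{lll}
\text{column of }B&\text{row of }K^0&\\ \hline
b_*=w_0&z_0^\top&\text{only if $m$ is even}\\
b_j=z_j&q_j^\top&0\leq j<L\\
b_j'=z_j+w_{j+1}+\epsilon_jq_j\quad&z_{j+1}^\top&0\leq j<L\\
b_L=z_L&0&
\end{array}
\end{equation}
where the numbers $\epsilon_j\in(0,1]$ are selected below. The input with column $b_L$ is numbered first. The matrices $B$ and $B^\dagger$ are bounded uniformly in the $\epsilon_j$. In the order $z_L,q_{L-1},z_{L-1},\ldots,q_0,z_0,w_0,\ldots,w_L$, the matrix $A-BK^0$ is triangular, with diagonal entries $-1$. Hence Assumption \ref{ass:class} holds for every gain within $\varpi$ of $K^0$.

\emph{The expert.} Assign the values $h,h^3,h^9,\ldots$, in order, to
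\[
r_*,\ s_0,\ r_0,\ s_0',\ r_0',\ s_1,\ r_1,\ s_1',\ r_1',\ \ldots,\ s_L,\ r_L,
\]
omitting $r_*$ and $s_0$ when $m$ is odd. Let $R$ give the weights $r_*$, $r_j$, and $r_j'$ to the inputs $b_*$, $b_j$, and $b_j'$. Let $\Gamma$ be the diagonal matrix with $s_j$ at $z_j$, $s_j'$ at $q_j$, and $1$ at every other basis vector, including each $w_j$. Set
\[
S\coloneqq\Gamma+\Xi+\Xi^\top,\qquad\Xi\coloneqq r_*w_0z_0^\top+\sum_{j<L}\left(r_jz_jq_j^\top+r_j'w_{j+1}z_{j+1}^\top\right),
\]
without the first term of $\Xi$ when $m$ is odd. As $h\to\infty$, $\Gamma^{-1/2}S\Gamma^{-1/2}\to I$. Since $\Gamma$ commutes with $A$ and $A+A^\top\preceq-I$, both $S$ and $-A^\top S-SA$ are positive definite for large $h$. So is the matrix $Q$ defined by \eqref{eq:are}. For each column $b$ of $B$, the row $b^\top S$ equals the weight of that input times its row of $K^0$, plus terms that are bounded or involve only earlier numbers in the list. Thus $R^{-1}B^\top S\to K^0$. Fix $h$ so large that $\|K-K^0\|\leq\varpi$.

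\emph{The learner.} Take a $\varpi$-equivalent cost with $\hat Q\succeq0$ and $\hat R$ diagonal. After a perturbation of $\hat Q$, it can be assumed that $\hat S\succ0$ and $\|\hat K-K^0\|\leq\delta\coloneqq3\varpi\leq1/4$. Write $\langle a,b\rangle\coloneqq a^\top\hat Sb$, and scale the cost so that the input with column $w_0$ has weight $1$. The identity $B^\top\hat S=\hat R\hat K$ gives
\begin{equation}\label{eq:diag}
\langle w_0,w_0\rangle\leq\delta,\qquad\langle z_j,z_j\rangle\leq\delta\hat r_j\quad(0\leq j\leq L).
\end{equation}
Since $w_{j+1}=2(A+I)w_j$, Lemma \ref{lem:norm} provides a constant $C_0$, independent of the $\epsilon_j$, such that
\begin{equation}\label{eq:cheap}
\langle w_j,w_j\rangle\leq C_0\delta\qquad(0\leq j\leq L).
\end{equation}
Let $\rho_0\coloneqq1$ if $m$ is odd and $\rho_0\coloneqq1/(4\delta^2)$ if $m$ is even, and select
\[
\rho_{j+1}\coloneqq\frac{\rho_j^2}{64C_0\delta^4},\qquad\epsilon_j\coloneqq\frac{2C_0\delta}{\rho_j}.
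\]
For small $\delta$, $\rho_j\geq1$ and $\epsilon_j\leq1$. By \eqref{eq:beta}, $\rho_L\gtrsim\varpi^{-\beta_m}$. Since $\hat R_{11}=\hat r_L$ and $\|\hat R^{-1}\|\geq1$, it remains to show that $\hat r_j\geq\rho_j$ for all $j$.

For odd $m$, $\hat r_0=1$. For even $m$, $\langle w_0,z_0\rangle\geq1/2$, and the Cauchy--Schwarz inequality with \eqref{eq:diag} gives $\hat r_0\geq\rho_0$. Now suppose that $\hat r_j\geq\rho_j$, and let $p\coloneqq b_j'-b_j=w_{j+1}+\epsilon_jq_j$. From \eqref{eq:gadget} and $B^\top\hat S=\hat R\hat K$,
\[
\langle p,q_j\rangle\leq\delta\hat r_j'-\hat r_j/2,\qquad\langle p,z_{j+1}\rangle\geq(1-\delta)\hat r_j'-\delta\hat r_j.
\]
Expanding $\langle w_{j+1},w_{j+1}\rangle=\langle p-\epsilon_jq_j,p-\epsilon_jq_j\rangle$ and using $C_0\delta\leq\epsilon_j\hat r_j/2$ yields
\[
0\leq\langle p,p\rangle\leq C_0\delta+2\epsilon_j\langle p,q_j\rangle\leq2\epsilon_j\delta\hat r_j'-\epsilon_j\hat r_j/2.
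\]
Hence $\hat r_j'\geq\hat r_j/(4\delta)\geq\hat r_j$, and so $\langle p,z_{j+1}\rangle\geq\hat r_j'/2$. The Cauchy--Schwarz inequality and \eqref{eq:diag} give $(\hat r_j')^2/4\leq(2\epsilon_j\delta\hat r_j')(\delta\hat r_{j+1})$. Therefore,
\[
\hat r_{j+1}\geq\frac{\hat r_j'}{8\epsilon_j\delta^2}\geq\frac{\rho_j}{32\epsilon_j\delta^3}=\rho_{j+1}.\qedhere
\]
\end{proof}

Scaling a cost does not change its gain. Theorems \ref{thm:free}, \ref{thm:upper}, and \ref{thm:lower} thus determine the best projection threshold that can be selected without knowledge of the true cost.

\begin{corollary}\label{cor:floor}
Consider all systems and experts that satisfy Assumption \ref{ass:class}, with $R$ diagonal and $M$ large enough. Let $\kappa(\varpi)$ be the supremum of the numbers $\kappa$ such that each of them admits a $\varpi$-equivalent cost with $\hat R$ diagonal, $\hat R_{11}=1$, and $\hat R\succeq\kappa I$. Then $\kappa(\varpi)=\Theta(\varpi^{m-1})$. If $\hat Q\succeq0$ is also required and $n\geq3m/2$, then $\kappa(\varpi)=\Theta(\varpi^{\beta_m})$.
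\end{corollary}

\section{Example and Discussion}
\subsection{A fixed square system}\label{sec:fixed}
The input matrix in Theorem \ref{thm:lower} depends on $\varpi$ through the $\epsilon_j$. This example shows that an exponential exponent also occurs for a single system with invertible $B$.

Let $n=m=2L+2$, with basis $w_0,\ldots,w_L,z_0,\ldots,z_L$, and let $A$ be given by \eqref{eq:A}. Keep $b_*$ and $b_L$ from \eqref{eq:gadget}, and replace each pair $b_j,b_j'$ by the columns $b_j^\pm\coloneqq z_j\pm w_{j+1}$, with rows $\pm z_{j+1}^\top$ in $K^0$. The matrix $A-BK^0$ is again triangular with diagonal entries $-1$.

To obtain an expert, assign $h,h^3,h^9,\ldots$ to $r_*,s_0,r_0,s_1,\ldots,s_L,r_L$, give both $b_j^\pm$ the weight $r_j$, and take $\Xi\coloneqq r_*w_0z_0^\top+\sum_{j<L}r_jw_{j+1}z_{j+1}^\top$. As in the proof of Theorem \ref{thm:lower}, $S\succ0$ and $Q\succ0$ for large $h$, and the gain tends to $K^0$. Fix $h$ so that it is within $\varpi$ of $K^0$.

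Consider a $\varpi$-equivalent cost with $\hat Q\succeq0$ and $\hat R$ diagonal, perturbed and scaled as in that proof. The bound \eqref{eq:cheap} still holds. Let $\sigma_j\coloneqq\hat r_j^++\hat r_j^-$ for $j<L$, and $\sigma_L\coloneqq\hat r_L$. Adding and subtracting the rows of $B^\top\hat S=\hat R\hat K$ that belong to $b_j^\pm$, and using the rows for $b_*$ and $b_L$, gives
\[
\langle z_j,z_j\rangle\lesssim\varpi\sigma_j,\qquad\langle w_{j+1},z_{j+1}\rangle\gtrsim\sigma_j,\qquad\langle w_0,z_0\rangle\gtrsim1.
\]
By the Cauchy--Schwarz inequality, $\sigma_0\gtrsim\varpi^{-2}$ and $\sigma_{j+1}\gtrsim\varpi^{-2}\sigma_j^2$. Consequently,
\[
\hat R_{11}\|\hat R^{-1}\|\geq\sigma_L\gtrsim\varpi^{-(2^{m/2+1}-2)}.
\]
For $m=10$, every $\varpi$-equivalent cost with $\hat Q\succeq0$ and diagonal $\hat R$ thus has condition number at least of order $\varpi^{-62}$. For the same system and the same expert, Theorem \ref{thm:square} provides a cost with $\hat Q\succ0$ and a non-diagonal $\hat R$ whose condition number is $O(\varpi^{-18})$.

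\subsection{Discussion}
The exact worst-case exponents under Assumption \ref{ass:class} compare as follows.
\begin{center}
\begin{tabular}{llccccc}
\hline
Learned cost&Dimensions&$m=2$&$3$&$4$&$6$&$10$\\ \hline
$\hat Q$ of any sign&$n\geq m$&1&2&3&5&9\\
$\hat Q\succeq0$&$n=m$&2&4&6&10&18\\
$\hat Q\succeq0$, $R$ and $\hat R$ diagonal&$n\geq3m/2$&2&4&8&20&92\\ \hline
\end{tabular}
\end{center}
The first row applies to the RHSO as designed in \cite{Town}, whenever its estimate $\hat R$ is positive definite. The other rows apply once the learned state penalty must be positive semi-definite, as that of the expert is. Estimates with indefinite $\hat R$ do not define a cost and are not covered.

The lower bounds are worst-case statements, in which the expert changes with $\varpi$. This is unavoidable, because the true cost of a fixed expert is $\varpi$-equivalent for every $\varpi$. The experts in the constructions have badly conditioned costs, although their gains are bounded and their closed loops decay uniformly. The upper bounds establish existence, and it is not claimed that the RHSO converges to the costs constructed here.

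\section{Conclusion}
This paper determines how well conditioned an approximately equivalent solution can be guaranteed to be, for bounded systems with uniformly left-invertible input matrices and bounded, uniformly stabilizing experts. The threshold that keeps the estimated control penalty invertible can be chosen without knowledge of the true cost and still admit a $\varpi$-equivalent solution, but it must then vanish like $\varpi^{m-1}$. If a positive semi-definite state penalty and a diagonal control penalty are both imposed, and $n\geq3m/2$, it must vanish like $\varpi^{\beta_m}$, where $\beta_m$ is of order $2^{m/2}$.

Some cases are not settled. For $\hat Q\succeq0$, unstructured $\hat R$, and $n>m$, Theorem \ref{thm:free} and Remark \ref{rem:general} place the exponent between $2m-2$ and $\beta_m$, which agree only for $m\leq3$. For diagonal penalties, the exact exponent is also open when $n<3m/2$ or when the system is held fixed.

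\end{document}
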